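# The Price of an Unknown Link in Nonlinear Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonlinear functional principal component analysis represents a curve as an unknown link applied to a latent curve with $K$ components. When the score distribution is unspecified, only the rank constraint determines the link. We quantify how much this constraint can deliver for increasing links. If the scores have full support and the components are continuous with no common zero, the latent curve is unique up to scale among representations with at most $3K-3$ components, and this number is optimal. For regular Gaussian latent curves and bi-Lipschitz links, truncation error is amplified by at most a constant times $K/\lambda_K$, where $\lambda_K$ is the smallest eigenvalue. Spline eigenspaces attain this factor. Suppose next that $n$ curves are observed with Gaussian noise at $\nu\ge K^3$ common points, and that $\lambda_k\asymp k^{-\alpha}$ with $\alpha>3$. Then even the leading score has worst-case error at least of order $\min(1,r_n)$, where $r_n^2=K^{\alpha+1}/(n\nu)+K^{2\alpha+1}/(n\nu^2)$. For a finite-dimensional link family with known mean and noise variance, but unknown eigenspace and nondegenerate score law, the minimax rate for the latent covariance is exactly $n^{-1/2}+r_n$. This last result requires $K$ to be at most a small power of $n$ and $\nu$ to exceed a large multiple of $K^{(\alpha+3)/2}$.

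*Key words and phrases:* Diverging rank, Functional principal component, Identifiability, Minimax lower bound, Unknown link.

## 1. Introduction

Imaging genetic studies compress long blocks of markers into a few scores before relating them to brain images. Zhong, Song and Zhu (in press), henceforth ZSZ, perform this compression by a nonlinear version of functional principal component analysis (FPCA). For one functional variable, their truncated model is

$$
X_i(t)=\mu(t)+f\{\eta_i(t)\}+\varepsilon_i(t),\qquad \eta_i(t)=\sum_{k=1}^K\xi_{ik}\phi_k(t). \tag{1.1}
$$

The link $f$ and the orthonormal functions $\phi_k$ are unknown. The scores are centered and uncorrelated, with variances $\lambda_1\ge\dots\ge\lambda_K>0$, and $K$ may diverge. ZSZ give convergence rates for the latent covariance and the scores, and ask whether their rates are optimal.

The main difficulty is that the link can be traded against the latent curve. Replacing $\eta$ by an increasing transformation of itself, and adjusting $f$ accordingly, leaves the data unchanged. The transformation is detected only because it creates components beyond the $K$th. The accuracy of the *first* score therefore depends on the *end* of the spectrum, an effect with no counterpart in linear FPCA.

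Existing theory does not measure this effect. Minimax results for linear FPCA now track the sampling frequency and the component index (Bourarach et al., 2026; Yan and Yao, 2026). Shirota (2026) treats the covariance of a known nonlinear feature of a latent curve. Ganti et al. (2015) complete a monotone transformation of a low-rank matrix, and Lienkaemper (2024) bounds the rank underlying such a matrix.

The closest results concern post-nonlinear mixtures (Taleb and Jutten, 1999). Lyu and Fu (2022) showed that a rank constraint removes unknown nonlinearities without independence of the sources. They assume a generic mixing matrix, and their finite-sample upper bound involves an unquantified smallest singular value. To our knowledge, neither the order of the corresponding condition number for curves nor its statistical cost was known.

This paper makes three contributions.

First, we find how far the rank can be over-specified. For increasing links, full-support scores and continuous components with no common zero, a second representation needs at least $3K-2$ components, and that many can suffice.

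Second, we show that the condition number is of exact order $K/\lambda_K$ for regular Gaussian latent curves. The upper bound allows arbitrary mean functions and bi-Lipschitz links. The extremal example yields a lower bound for the leading score. In particular, that score may have no consistent estimator even though it carries 99% of the variance and both $K$ and the eigenspace are known.

Third, we show that the new term in this lower bound is the exact cost of the unknown link for covariance estimation. We do so for a finite-dimensional link family, with slowly growing $K$ and sufficiently dense sampling.

Section 2 treats identification and truncation. Section 3 constructs the estimator, and Section 4 states the statistical bounds. Section 5 describes the extremal example, and Section 6 lists the limitations. All proofs are in the Appendix.

## 2. Model Setup

Links are continuous and strictly increasing on $\mathbb R$, and latent curves are centered with finite variance. In this section we compare two representations of the same noise-free curve,

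$$
\mu(t)+f\{\eta(t)\}=\tilde\mu(t)+\tilde f\{\tilde\eta(t)\}. \tag{2.1}
$$

Because the links are injective, equality in law can always be realized as almost sure equality.

### 2.1 Identification with an Over-Specified Rank

**Theorem 1.** (Rank threshold) *Let $K\ge2$.*

*(a) Let $\phi_1,\dots,\phi_K$ be continuous and linearly independent on $[0,1]$, with no common zero. Let the score vector of $\eta$ have support $\mathbb R^K$. If (2.1) holds and $\tilde\eta$ has at most $3K-3$ components, then $\tilde\eta=b\eta$ for a constant $b>0$, and $\tilde\mu-\mu$ is constant.*

*(b) The conclusion can fail with $3K-2$ components, even if $\eta$ is Gaussian with any prescribed positive eigenvalues.*

For instance, a four-component model satisfying (a) is protected up to working rank nine. Ten components may already admit an exact fit with a different link and different scores.

### 2.2 Amplification of Truncation Error

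From now on, integrals, inner products and norms refer to the uniform probability measure on the grid $\{(d-1/2)/\nu:1\le d\le\nu\}$. In Theorem 2 we also allow Lebesgue measure, written $\nu=\infty$, with continuous $\phi_k$.

We identify kernels with their integral operators. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and set $(x\otimes y)v=\langle y,v\rangle x$. Positive constants $c$ and $C$ never depend on $n$, $\nu$ or $K$.

Consider a centered Gaussian curve with covariance $\Gamma$ of rank $K$ and correlation $\rho$. Let $V$ be the range of $\Gamma$, and let $P(s,t)=\sum_{k\le K}\phi_k(s)\phi_k(t)$ be the projection onto $V$. We call the curve *regular* if, for a fixed $M\ge2$ and all $s,t$,

- **(A1)** $M^{-1}\le\Gamma(t,t)\le M$;
- **(A2)** $1-|\rho(s,t)|\ge(s-t)^2/M$;
- **(A3)** $P(t,t)\le MK$.

Condition (A2) excludes step functions, whose rank is unchanged by any link. Condition (A3) is the usual incoherence bound.

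**Theorem 2.** (Sharp stability) *Let $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ be the covariance eigenvalues of $\tilde\eta$, which may have any rank.*

*(a) Suppose (2.1) holds, $\eta$ is a regular Gaussian curve of rank $K$, and $\nu\ge12M^5K$. Suppose all difference quotients of $f$ and $\tilde f$ lie in $[M^{-1},M]$. Then, with $C$ depending only on $M$,*

$$
\inf_{b>0}E\|\tilde\eta-b\eta\|^2\le C\,\frac{K}{\lambda_K}\sum_{k>K}\tilde\lambda_k .
$$

*(b) Fix $\alpha>3$ and a sufficiently large $M$. For all large $K$, all $\nu\ge CK$ and all $0<\delta\le1/2$, there is a pair as in (a), with $\lambda_k\asymp k^{-\alpha}$ for $k\le K$, such that*

$$
\inf_bE\|\tilde\eta-b\eta\|^2\ge c\delta^2,\qquad \sum_{k>K}\tilde\lambda_k\le C\delta^2\lambda_K/K .
$$

Proposition 2 of ZSZ shows that truncation has a vanishing effect on the *fitted curve*. Theorem 2 shows that the *latent curve* is far more sensitive. A discarded variance $K$ times smaller than the last retained eigenvalue can change it by a fixed amount.

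## 3. Estimation Procedure

We observe $n$ independent copies of (1.1) on the grid. The errors are independent $N(0,1)$ variables, independent of the scores. Any other fixed, known noise variance changes only the constants.

Fix $D\ge1$, $\alpha>3$ and $M$. Let $\mathcal P$ be the class of models with $\mu=0$ and $f=f_\theta=h_\theta^{-1}$, where

$$
h_\theta(x)=x+\sum_{j=1}^D\theta_j\sin(jx),\qquad \theta\in\Theta=\Big\{\theta:\sum_j j|\theta_j|\le1/2\Big\}.
$$

The centered curve $\eta$ takes values in an unknown $K$-dimensional space $V$. Its law is unknown, subject to the following conditions.

- **(A4)** As a measure, the law of $\eta$ is at least $\gamma/M$. Here $\gamma$ is some regular Gaussian law of rank $K$ whose $K$th eigenvalue is at least $K^{-\alpha}/M$.
- **(A5)** $E\eta(t)^4\le M$ and $E\{\eta(s)-\eta(t)\}^2\le M(s-t)^2$.

Condition (A4) is a quantitative version of full support, and it permits dependent scores. The targets are $\theta$ and the scale-free covariance $\Sigma^\circ=\Sigma/\operatorname{tr}\Sigma$, where $\Sigma=E(\eta\otimes\eta)$.

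For each subject, draw an independent standard normal vector $\varepsilon'$ and set

$$
X^\pm=X\pm\varepsilon',\qquad G_j^\pm=\exp(j^2)\sin(jX^\pm),\qquad Y^\pm(\vartheta)=X^\pm+\sum_j\vartheta_jG_j^\pm .
$$

Given $\eta$, the curves $Y^+(\vartheta)$ and $Y^-(\vartheta)$ are independent and unbiased for $h_\vartheta\{f_\theta(\eta)\}$. Corrections of this type are due to Stefanski (1989).

Split the subjects into three nearly equal groups, with sample averages $\mathbb E_1,\mathbb E_2,\mathbb E_3$. Let $\hat\Sigma(\vartheta)$ be the symmetric part of $\mathbb E_1\{Y^+(\vartheta)\otimes Y^-(\vartheta)\}$.

*Step 1.* Let $\theta^{(1)}$ minimize, over $\Theta$, the trace of $\hat\Sigma(\vartheta)$ minus the sum of its $K$ largest eigenvalues.

*Step 2.* For $g=2$ and then $g=3$, put $\vartheta=\theta^{(g-1)}$. Let $\hat P$ project onto the leading $K$ eigenvectors of $\hat\Sigma(\vartheta)$. With $\dagger$ denoting the pseudo-inverse, define

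$$
\hat\eta=\hat PY^+(\vartheta),\qquad \hat F_j=(I-\hat P)\sin\{jf_\vartheta(\hat\eta)\},
$$

$$
\hat B_j=\mathbb E_1\{\hat F_j\otimes Y^-(\vartheta)\}\{\hat P\hat\Sigma(\vartheta)\hat P\}^\dagger,\qquad \hat A_j=\hat F_j-\hat B_j\hat\eta .
$$

Solve the linear equations

$$
\mathbb E_g\langle\hat A_j,Y^-(\theta')\rangle=0,\qquad j=1,\dots,D, \tag{3.1}
$$

for $\theta'$, and let $\theta^{(g)}$ be the projection of the solution onto $\Theta$. If the system is singular, keep $\vartheta$.

*Step 3.* Return $\hat\theta=\theta^{(3)}$ and $\hat\Sigma^\circ=\hat\Sigma(\hat\theta)/\operatorname{tr}\hat\Sigma(\hat\theta)$.

The instrument $\hat A_j$ estimates the part of a link perturbation that leaves $V$ and cannot be absorbed by rotating $V$. Subtracting $\hat B_j\hat\eta$ makes (3.1) orthogonal in the sense of Chernozhukov et al. (2018).

## 4. Asymptotic Properties

For the observation scheme of Section 3, define

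$$
r_n^2=\frac{K^{\alpha+1}}{n\nu}+\frac{K^{2\alpha+1}}{n\nu^2}.
$$

When $\lambda_K\asymp K^{-\alpha}$, this is of order $(K/n)\{(\nu\lambda_K)^{-1}+(\nu\lambda_K)^{-2}\}$.

**Theorem 3.** (Lower bound for the leading score) *Fix $\alpha>3$. For every $n\ge1$, every sufficiently large $K$ and every $\nu\ge K^3$, there are two models of the form (1.1) with the following properties.*

*(a) In both, $\mu=EX=0$, and the link is odd and analytic with derivative in $[1/2,2]$.*

*(b) Both have rank $K$ and the same spline eigenspace, with $\lambda_k\asymp k^{-\alpha}$, $\sum_k\lambda_k=1$ and $\lambda_1\ge0.99$.*

*(c) Every estimator $\hat\xi_{11}$ satisfies, in at least one of the two models,*

$$
\Pr\Big\{\min_\pm|\hat\xi_{11}\pm\xi_{11}|\ge c\min(1,r_n)\Big\}\ge1/3 .
$$

Take $\nu=n$, $K=\lfloor n^{1/5}\rfloor$ and $\alpha\ge7$. Then $r_n$ is bounded away from zero, so the leading score has no uniformly consistent estimator.

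For comparison, consider Theorem 1 of ZSZ with a fixed first eigengap. It bounds the errors of the covariance and of the leading score by the order of

$$
(k_n/\nu)^{1/2}+k_n^{-r}+h_1^2+(nh_1\nu)^{-1/2}+n^{-1/2}, \tag{4.1}
$$

where $k_n$ is a spline dimension, $r$ a smoothness index and $h_1$ a bandwidth. This expression does not involve $\lambda_K$. We have not checked our examples against the conditions in their web appendix. Theorem 3 shows that any result of this form must either restrict $K$ and $\lambda_K$ or assume more than properties (a) and (b).

**Theorem 4.** (Minimax rate) *Fix $\alpha>3$, $D\ge1$ and a sufficiently large $M$. There are positive constants $\kappa$, $K_0$ and $C_0$ such that the following holds as $n\to\infty$ with*

$$
K_0\le K\le n^\kappa,\qquad \nu\ge C_0K^{(\alpha+3)/2}.
$$

*(a) Uniformly over $\mathcal P$,*

$$
|\hat\theta-\theta|=O_p(r_n+n^{-3/4}),\qquad \|\hat\Sigma^\circ-\Sigma^\circ\|_{HS}=O_p(n^{-1/2}+r_n).
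$$

*(b) Every estimator of $\Sigma^\circ$ has Hilbert–Schmidt error at least $c(n^{-1/2}+r_n)$, with probability at least $1/3$, at some model in $\mathcal P$. The same holds for $\theta$ with error $cr_n$.*

If $\theta$ is known, $\hat\Sigma(\theta)$ attains the rate $n^{-1/2}$ for every $K$. Thus $r_n$ is exactly the cost of not knowing the link. There are three regimes within the range of Theorem 4.

1. If $\nu\gtrsim K^{\alpha+1}$, the rate is $n^{-1/2}$. None of the smoothing terms in (4.1) is needed for the covariance on the grid.
2. If $K^\alpha\lesssim\nu\ll K^{\alpha+1}$, the rate is $\{K^{\alpha+1}/(n\nu)\}^{1/2}$. Every component is at least as strong as the noise in a single curve, yet root-$n$ estimation is impossible.
3. If $\nu\ll K^\alpha$, the rate is $K^{\alpha+1/2}/(\nu\sqrt n)$. The components that reveal the link are now weaker than that noise.

## 5. A Least Favorable Example

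The lower bounds in Theorems 2–4 all use one Gaussian spline curve. Put $\beta=(\alpha-1)/2>1$, and fix any integer $m\ge\alpha^2$. For $K>m$, let $L=\lceil\log_2(K-m+1)\rceil$, so that $2^L\asymp K$.

At level $l<L$, divide $[0,1]$ into $2^l$ equal cells. At level $L$, bisect enough cells of level $L-1$ to obtain $K-m+1$ cells. Let $V_l$ be the space of $C^{m-2}$ splines of degree $m-1$ on the level-$l$ partition, with B-spline basis $(\chi_{lk})_k$. These spaces are nested, and $V=V_L$ has dimension $K$.

With independent standard normal variables $\zeta,\zeta',Z_{lk}$ and a small fixed $a>0$, define

$$
\eta(t)=\zeta+a\zeta't+a^2\sum_{l=0}^L2^{-l\beta}\sum_kZ_{lk}\chi_{lk}(t). \tag{5.1}
$$

Let $P$ project onto $V$, and put

$$
R=(I-P)\sin\eta,\qquad Tv=v+\delta P\sin v\quad(v\in V).
$$

Then

$$
\eta+\delta\sin\eta=T\eta+\delta R. \tag{5.2}
$$

The left side is a nonlinear model of rank $K$, while $T\eta$ is a linear model of rank $K$. Their latent curves differ by order $\delta$. However, Lemma 3 gives $E\|R\|^2\le CK^{-\alpha-1}$, which is smaller by a factor $K^2$ than the natural approximation error $\sum_{k>K}k^{-\alpha}$.

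The gain arises because the $m$th derivative of $\eta$ vanishes on every cell. This mechanism is known in finite element analysis as superapproximation (Nitsche and Schatz, 1974).

## 6. Concluding Remarks

With an unknown link, the rank in nonlinear FPCA is an identifying assumption, and its strength can be as low as $\lambda_K/K$. Allowing more weak components can therefore make the leading ones harder to estimate.

The results have three limitations.

- They concern one functional variable, and the statistical bounds use a common grid. We do not study the subsequent image regression.
- The statistical lower bounds use scores that are uncorrelated but dependent, as model (1.1) permits. They do not apply when the scores are known to be Gaussian or independent.
- The matching upper bound requires a finite-dimensional link family and the range of $(K,\nu)$ in Theorem 4. For larger $K$, where $r_n$ can dominate the error $\nu^{-1/2}$ of an individual score, we prove only the lower bound. Theorem 2 shows that nonparametric links do not worsen the order of the condition number, but their exact minimax rate remains open.

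## Appendix A. Proof of Theorem 1

The proof combines difference operators for ridge functions (Diaconis and Shahshahani, 1984) with a real version of Castelnuovo's hyperplane argument (Arbarello et al., 1985, Chapter III).

Put $\phi=(\phi_1,\dots,\phi_K)^T$, $\Delta=\mu-\tilde\mu$ and

$$
H_t(u)=\tilde f^{-1}\{f(u)+\Delta(t)\}. \tag{A.1}
$$

The domain of $H_t$ is an interval containing $\eta(t)$ almost surely, so it is $\mathbb R$. Each $H_t$ is continuous and strictly increasing, and $\tilde\eta(t)=H_t\{\eta(t)\}$.

Suppose some $H_{t_0}$ is affine. Centering gives $H_{t_0}(u)=bu$ with $b>0$. Hence

$$
\tilde f\{H_t(u)\}=\tilde f(bu)+\Delta(t)-\Delta(t_0).
$$

Thus $H_t(u)-bu$ has the sign of $\Delta(t)-\Delta(t_0)$ for every $u$. Centering forces both to vanish, which is the conclusion of (a).

Now suppose that no $H_t$ is affine. We find $3K-2$ linearly independent functions $F_t(z)=H_t\{z^T\phi(t)\}$ on $\mathbb R^K$. By continuity and full support, the corresponding variables $\tilde\eta(t)$ are then linearly independent. This contradicts the rank assumption.

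*Choice of points.* Start with the point $\phi(0)$ and the space $W=\operatorname{span}\phi(0)$. While $W\ne\mathbb R^K$, the set $\{t:\phi(t)\in W\}$ is closed, nonempty and proper in $[0,1]$. So there is a sequence $\phi(t_j)\notin W$ converging to a nonzero element of $W$.

Let $U$ be a subspace of minimal dimension containing infinitely many terms of this sequence. Then $U\not\subset W$ and $U\cap W\ne\{0\}$. Therefore

$$
k=\dim(U+W)-\dim W\quad\text{satisfies}\quad 1\le k\le\dim U-1 .
$$

Select $3k$ terms in $U$ such that any $k$ are independent modulo $W$ and any $k+1$ are independent. They can be chosen one at a time, since each choice must avoid finitely many proper subspaces of $U$, each containing only finitely many terms.

Replace $W$ by $U+W$ and repeat. The procedure ends with $1+3(K-1)$ points.

*Independence.* Suppose the corresponding functions satisfy a nontrivial linear relation. It cannot involve $F_0$ alone. Take a point $p=\phi(t)$ with nonzero coefficient in the latest group involved. Let $W$ be the space just before that group was added.

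Divide the other points of the group into sets $S_1,S_2,S_3$ of sizes $k-1,k,k$. By construction, there are vectors $v_1\perp W\cup S_1$, $v_2\perp S_2$ and $v_3\perp S_3$ with $v_j^Tp=1$. Taking differences with steps $hv_1,hv_2,hv_3$ annihilates every term except $F_t$.

So all third differences of $H_t$ vanish, and $H_t$ is a polynomial of degree at most two. Being increasing on $\mathbb R$, it is affine. This contradiction proves (a).

For (b), let the $\phi_k$ be the orthonormal polynomials of degrees $0,\dots,K-1$. Take $\mu=\tilde\mu=0$, $f(u)=u+u^3$ and $\tilde f(u)=u$. The curve $\tilde\eta=\eta+\eta^3$ is centered and is not a multiple of $\eta$. Its paths are polynomials of degree at most $3K-3$. ∎

## Appendix B. Proof of Theorem 2(a)

In this appendix $\eta$ is a regular Gaussian curve and $\nu\ge12M^5K$. Put

$$
\omega(t)=\int(s-t)^2P(s,t)^2\,ds .
$$

**Lemma 1.** *We have $\omega(t)\ge c/K$ for every $t$.*

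*Proof.* We use the splitting argument for the inequality of Carlson (1934). Since $\Gamma(t,t)=\int P(s,t)\Gamma(s,t)\,ds$, (A1) gives $\int|P(s,t)|\,ds\ge M^{-2}$. Also $\int P(s,t)^2ds=P(t,t)\le MK$.

Split the first integral at $|s-t|=\ell$, where $\ell=1/(12M^5K)\ge1/\nu$. Cauchy–Schwarz gives

$$
M^{-2}\le(3\ell MK)^{1/2}+\{4\omega(t)/\ell\}^{1/2}.
$$

The first term equals $M^{-2}/2$, and the claim follows. ∎

**Lemma 2.** *Let $H_t(u)$ be jointly measurable and $\Lambda$-Lipschitz in $u$. Write*

$$
H_t\{\eta(t)\}=EH_t\{\eta(t)\}+b(t)\eta(t)+W(t),\qquad b(t)=EH_t'\{\eta(t)\},
$$

*and put $N(t)^2=EW(t)^2$. The following hold with $c$ depending only on $M$ and $\Lambda$.*

*(a) $E\|(I-P)W\|^2\ge c\lambda_K\int N^2\omega$.*

*(b) If also $H_t'\ge1/\Lambda$, the covariance eigenvalues of $H_t\{\eta(t)\}$ beyond the $K$th have sum $\tau\ge c\lambda_KK^{-1}\int N^2$.*

*Proof.* Let $\sigma(t)^2=\Gamma(t,t)$, and let $a_j(t)$ be the orthonormal Hermite coefficients of $z\mapsto H_t\{\sigma(t)z\}$. Then $W$ is uncorrelated with $\eta$ and has covariance $\sum_{j\ge2}a_j(s)a_j(t)\rho(s,t)^j$.

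Take $g=1$ for (a) and $g=b$ for (b). Define the positive semidefinite kernels

$$
\Xi(s,t)=\sum_{j\ge2}\frac{a_j(s)a_j(t)\rho(s,t)^{j-1}}{g(s)\sigma(s)g(t)\sigma(t)},\qquad U(s,t)=P(s,t)\Xi(s,t).
$$

We have $\Xi(t,t)\asymp N(t)^2\le C$ and $\Xi(s,t)\le|\rho(s,t)|\{\Xi(s,s)+\Xi(t,t)\}/2$. By symmetry and (A2),

$$
\operatorname{tr}\{(I-P)U\}=\iint P(s,t)^2\Big\{\frac{\Xi(s,s)+\Xi(t,t)}2-\Xi(s,t)\Big\}\ge c\int N^2\omega . \tag{B.1}
$$

The covariance of $W/g$ is $\Gamma(s,t)\Xi(s,t)$. Since $\Gamma\succeq\lambda_KP$, the Schur product theorem shows that it dominates $\lambda_KU$. This proves (a).

For (b), divide the leading $K$-dimensional eigenspace of the transformed curve pointwise by $b$. Let $Q$ project onto the resulting space. Since $b\ge1/\Lambda$,

$$
\tau\ge\Lambda^{-2}E\|(I-Q)(\eta+W/b)\|^2\ge c\lambda_K\operatorname{tr}\{(I-Q)(P+U)\}.
$$

Writing $\Xi=\sum_jx_j\otimes x_j$ gives $\langle Uv,v\rangle=\sum_j\|P(x_jv)\|^2\le C\|v\|^2$. As $P$ and $Q$ have equal rank, $\|P-Q\|_{HS}^2=2\operatorname{tr}\{(I-Q)P\}$. Hence

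$$
\operatorname{tr}\{(I-P)U\}\le2\operatorname{tr}\{(I-Q)U\}+C\|P-Q\|_{HS}^2\le C\tau/\lambda_K .
$$

Now apply (B.1) and Lemma 1. ∎

*Proof of Theorem 2(a).* Apply Lemma 2(b) to (A.1), with $\Lambda=M^2$. Centering gives $\tilde\eta(t)=b(t)\eta(t)+W(t)$, and $\int N^2\le CK\tau/\lambda_K$. It remains to replace $b(t)$ by a constant.

The density of $\eta(t)$ is bounded below on $[-1,1]$, and $\tilde f$ is Lipschitz. Therefore

$$
\int_{-1}^1\big|f(u)+\Delta(t)-\tilde f\{b(t)u\}\big|\,du\le CN(t).
$$

Put $q(x)=\int_0^1\{\tilde f(xu)-\tilde f(-xu)\}\,du$. Integrating against the sign of $u$ removes $\Delta(t)$. It shows that $q\{b(t)\}$ is within $CN(t)$ of a number not depending on $t$.

Since $|q(x)-q(y)|\ge|x-y|/M$, we get $|b(t)-b(t_0)|\le C\{N(t)+N(t_0)\}$. Choose $t_0$ with $N(t_0)^2\le\int N^2$. Then $E\|\tilde\eta-b(t_0)\eta\|^2\le C\int N^2$. ∎

## Appendix C. Proofs of the Lower Bounds

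### C.1 The Spline Curve and Theorem 2(b)

Write $\|\cdot\|_2$ for the Lebesgue norm. We use the following standard facts for quasi-uniform partitions, with constants depending only on $m$ (Schumaker, 2007, Chapters 4 and 6).

- The $\chi_{lk}$ are nonnegative, and at most $m$ are nonzero at any point. On each cell, $|\chi_{lk}^{(j)}|\le C2^{lj}$.
- We have $\|\sum_kx_k\chi_{lk}\|_2^2\asymp2^{-l}\sum_kx_k^2$. Consequently, for $v\in V$, $\|v'\|_2\le CK\|v\|_2$, $\|v\|_\infty\le CK^{1/2}\|v\|_2$ and $\|v'\|_\infty\le CK^{3/2}\|v\|_2$.
- For $g$ in the Sobolev space $W_2^m[0,1]$, some $v\in V$ satisfies $\|g-v\|_2+K^{-1}\|g'-v'\|_2\le CK^{-m}\|g^{(m)}\|_2$.

Comparison with a step function gives $|\,\|g\|-\|g\|_2|\le\nu^{-1}\|g'\|_2$. So for $\nu\ge CK$, the grid and Lebesgue norms are equivalent on $V$, and

$$
\|(I-P)g\|\le CK^{-m}\|g^{(m)}\|_2 . \tag{C.1}
$$

This also holds for $g\in C^{m-2}$ that is smooth on each closed cell, with $g^{(m)}$ taken cellwise. Indeed, subtracting multiples of the truncated powers $(t-x)_+^{m-1}\in V$ at the knots $x$ removes the jumps of $g^{(m-1)}$.

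Let $\eta_l$ denote (5.1) with the sum stopped at level $l$. The covariance of the level-$l$ term has range $V_l$, and its nonzero eigenvalues are of order $2^{-l\alpha}$. The min–max principle gives $\lambda_k\asymp k^{-\alpha}$ for $k\le K$. Uniformly in $K$,

$$
1\le\Gamma(s,t)=1+a^2st+O(a^4). \tag{C.2}
$$

This gives (A1). The covariance determinant of $(\eta(s),\eta(t))$ is at least the one obtained from $\zeta+a\zeta't$ alone, which is $a^2(s-t)^2$. This gives (A2). The sup-norm bound on $V$ gives (A3). Finally, $E\eta'(t)^2\le C\sum_l2^{2l(1-\beta)}\le C$, so (A5) holds.

**Lemma 3.** *Let $R_l$ be the conditional expectation of $R$ given $\zeta$, $\zeta'$ and the coefficients of levels $0,\dots,l$. Then*

$$
(E\|R_l\|^4)^{1/4}\le C\{K^{-2\beta}+K^{-1}2^{-l\beta}(2^l/K)^\alpha\}.
$$

*In particular, $(E\|R\|^4)^{1/2}\le CK^{-\alpha-1}$.*

*Proof.* Put $v_l(t)=\operatorname{var}\{\eta(t)-\eta_l(t)\}$ and $w=\mathrm i\eta_l-v_l/2$. Then $R_l=(I-P)\operatorname{Im}\exp(w)$, and $|\exp(w)|\le1$. For $1\le j\le m$ and fixed $p$, on each cell,

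$$
\{E|\eta_l^{(j)}(t)|^p\}^{1/p}\le C\sum_{l'\le l}2^{l'(j-\beta)},\qquad |v_l^{(j)}(t)|\le C\sum_{l'\le L}2^{l'(j-2\beta)} .
$$

Moreover, $\eta_l^{(m)}=0$. The $L^p$ norm of the random variable $K^{-j}w^{(j)}(t)$ is therefore at most a constant times

$$
\begin{cases}
K^{-1}, & j\ge1,\\
K^{-2\beta}+2^{-l\beta}(2^l/K)^\alpha, & j\ge\alpha,\\
K^{-2\beta}, & j=m.
\end{cases}
$$

By the chain rule, $K^{-m}\{\exp(w)\}^{(m)}$ is a sum of boundedly many terms

$$
\exp(w)\prod_{i=1}^qK^{-j_i}w^{(j_i)},\qquad j_i\ge1,\quad\sum_ij_i=m.
$$

If $q=1$, use the third bound. If $q\ge\alpha$, the first bound gives $K^{-\alpha}\le K^{-2\beta}$. If $2\le q<\alpha$, some $j_i$ exceeds $\alpha$ because $m\ge\alpha^2$. Use the second bound for that factor and the first for the others.

Hölder's inequality and (C.1) prove the first assertion. The second is the case $l=L$, since $2\beta>\beta+1$. ∎

*Proof of Theorem 2(b).* Take $\mu=\tilde\mu=0$, $f(u)=u+\delta\sin u$, $\tilde f(u)=u$ and $\tilde\eta=f(\eta)$. By (5.2) and Lemma 3,

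$$
\sum_{k>K}\tilde\lambda_k\le\delta^2E\|R\|^2\le C\delta^2\lambda_K/K.
$$

By (A1), the $L^2$ distance of $\sin\eta(t)$ from the multiples of $\eta(t)$ is bounded below. This gives the other inequality. ∎

### C.2 An Information Bound

Let $\mathsf h^2$ denote squared Hellinger distance. It is jointly convex and is subadditive over products.

**Lemma 4.** *Let $\Psi:V\to V$ be 2-Lipschitz, let $K$ be large, and let $\nu\ge K^3$ and $0<\delta\le1$. The laws of $\Psi(\eta)+\varepsilon$ and $\Psi(\eta)+\delta R+\varepsilon$ satisfy*

$$
\mathsf h^2\le C\delta^2\min(\nu K^{-\alpha-1},\,\nu^2K^{-2\alpha-1})\le C\delta^2/(nr_n^2).
$$

*The bound $C\delta^2\nu K^{-\alpha-1}$ also holds for the joint laws with $\eta$.*

*Proof.* Given $\eta$, the two laws are Gaussian shifts of each other. Hence $\mathsf h^2\le C\delta^2\nu E\|R\|^2$, also jointly with $\eta$. This suffices when $\nu\ge2^{L\alpha}$, so assume $\nu<2^{L\alpha}$.

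For a random vector $W$ and an independent standard Gaussian vector $Z$, we claim that

$$
\mathsf h^2(W+Z,Z)\le C(\|EW\|^2+E\|W\|^4). \tag{C.3}
$$

Let $W_1=W1\{\|W\|\le1\}$, and let $W_2$ be an independent copy of $W_1$. Both $\Pr(W\ne W_1)$ and $\|EW-EW_1\|^2$ are at most $E\|W\|^4$. The chi-square divergence of $W_1+Z$ from $Z$ is

$$
E\exp\langle W_1,W_2\rangle-1\le\|EW_1\|^2+E\|W\|^4,
$$

because $e^x\le1+x+x^2$ for $|x|\le1$. This proves (C.3).

The projection of the observation onto $V$ is $Y=\Psi(\eta)+P\varepsilon$ under both laws. Also $\sqrt\nu(I-P)\varepsilon$ is standard Gaussian on $V^\perp$ and independent of $(\eta,Y)$. Applying (C.3) conditionally on $Y$ gives

$$
\mathsf h^2\le C\{\delta^2\nu E\|E(R\mid Y)\|^2+\delta^4\nu^2K^{-2\alpha-2}\}. \tag{C.4}
$$

Put $q_l=(\nu2^{-l\alpha})^{1/2}$. For a bounded scalar function $G$, let $\bar G=E\{G(Y)\mid\eta\}$. Gaussian integration by parts shows that the squared gradient of $y\mapsto EG(y+P\varepsilon)$ is at most $\nu EG(y+P\varepsilon)^2$. The map $(Z_{lk})_k\mapsto\Psi(\eta)$ is $C2^{-l\alpha/2}$-Lipschitz. The Gaussian Poincaré inequality therefore gives

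$$
E\operatorname{var}(\bar G\mid\text{all variables outside level }l)\le Cq_l^2\,EG(Y)^2 .
$$

The difference $R_l-R_{l-1}$ has mean zero under the same conditioning. Applying Cauchy–Schwarz and duality to each coordinate yields

$$
E\|E(R_l-R_{l-1}\mid Y)\|^2\le Cq_l^2E\|R_l-R_{l-1}\|^2\le Cq_l^2E\|R_l\|^2 .
$$

Let $l_0\le L$ be the first level with $q_l\le1$, so that $q_{l_0}\asymp1$. Write $R=R_{l_0}+\sum_{l>l_0}(R_l-R_{l-1})$. By Lemma 3,

$$
\begin{aligned}
\{E\|E(R\mid Y)\|^2\}^{1/2}&\le C\sum_{l=l_0}^Lq_l(E\|R_l\|^2)^{1/2}\\
&\le C\Big(K^{1-\alpha}+\sqrt\nu K^{-\alpha-1}\sum_{l\le L}2^{l/2}\Big)\le C\sqrt\nu K^{-\alpha-1/2}.
\end{aligned}
$$

The last step uses $\nu\ge K^3$. Substitution into (C.4) finishes the proof. ∎

### C.3 Proof of Theorem 3

Fix $a$ small. Then take $\delta=c_0\min(1,r_n)$ with $c_0$ small. Model 1 has latent curve $\eta$ and link $u+\delta\sin u$. Model 0 has latent curve $T\eta$ and the identity link. In each model, rescale the latent curve to total variance one and absorb the factor into the link.

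*Properties (a) and (b).* The map $T$ is odd, so all means vanish. Both $\eta$ and $T\eta$ are within $O(a+\delta)$ of the constant curve $\zeta$ in root mean square. So the scale factors are close to one and $\lambda_1\ge0.99$. Likewise, the leading eigenfunction $\tilde\phi\in V$ of Model 0 can be taken to satisfy $\|\tilde\phi-1\|\le1/4$.

It remains to check the eigenvalues of $T\eta$. Its linear regression on $\eta$ is $\eta+\delta P(b\eta)$, where $b(t)=\exp\{-\Gamma(t,t)/2\}$. So its $k$th eigenvalue is at least $(1-\delta)^2$ times that of $\eta$. Conversely,

$$
\operatorname{dist}(T\eta,V_l)\le2\|\eta-\eta_l\|+\operatorname{dist}(\sin\eta_l,V_l).
$$

Apply Lemma 3 to the construction stopped at level $l$. The right side then has second moment at most $C2^{-2l\beta}$. The eigenvalues beyond the $k$th therefore sum to at most $Ck^{1-\alpha}$, and the $(2k)$th is at most $Ck^{-\alpha}$.

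*The models are close.* Consider the joint law of all the data and the Gaussian curve (5.1) of subject 1. Use (5.2) and Lemma 4 with $\Psi=T$, taking the joint bound for subject 1. Since $\nu K^{-\alpha-1}\le1+2/(nr_n^2)$, the two joint laws satisfy

$$
\mathsf h^2\le C\delta^2(1+r_n^{-2})\le2Cc_0^2.
$$

For small $c_0$, their total variation distance is at most $0.1$.

*The scores are separated.* Let $\xi^{(0)}$ and $\xi^{(1)}$ be the two leading scores, viewed as functions of the same $\eta$. Condition on $\eta-\zeta$. Outside an event of probability $0.01$, we have $\|\eta-\zeta\|\le1/4$, and then

$$
\Big|\int\tilde\phi\exp\{\mathrm i(\eta-\zeta)\}\Big|\ge1/2.
$$

Since $\langle\tilde\phi,T\eta\rangle=\langle\tilde\phi,\eta+\delta\sin\eta\rangle$, for either sign we can write

$$
\xi^{(0)}\pm\xi^{(1)}=\delta A\,g(\zeta),\qquad g(z)=x_0+x_1z+\sin(z+x_2),\qquad A\ge1/4 .
$$

Discard the values with $|\zeta|>3$ or $|\sin(\zeta+x_2)|<0.01$, which have probability below $0.03$. At most three intervals remain. On each of them $|g''|\ge0.01$, so $\{|g|\le y\}$ has length $O(\sqrt y)$, uniformly in $x_0,x_1,x_2$. Thus, for small $c$,

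$$
\Pr\Big\{\min_\pm|\xi^{(0)}\pm\xi^{(1)}|<2c\delta\Big\}\le0.1 .
$$

An estimator can be within $c\delta$ of both scores, up to sign, only on this event. Its two success probabilities therefore sum to at most $1.2$, which proves (c). ∎

### C.4 Proof of Theorem 4(b)

Take $\delta=c_0r_n$. For small $\kappa$, we have $\delta K^{3/2}\to0$ and $n\nu\delta^4\to0$. Since $T-I$ is a contraction, $T$ is an odd bijection of $V$.

Model 1 has $\theta=(-\delta,0,\dots,0)$, and its latent curve is $\eta$ or $T^{-1}\eta$ with equal probabilities. Model 0 has $\theta=0$, and its latent curve is $T\eta$ or $\eta$ with equal probabilities. Both satisfy (A4). The curves $T^{\pm1}\eta-\eta$ lie in $V$ and have norm at most $\delta$. The sup-norm bounds on $V$ then give (A5).

In Model 1, $f_\theta(u)=u+\delta\sin u+O(\delta^2)$ uniformly in $u$. With remainders bounded in norm by $C\delta^2$,

$$
f_\theta(\eta)=T\eta+\delta R+O(\delta^2),\qquad f_\theta(T^{-1}\eta)=\eta+\delta R+O(\delta^2).
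$$

Apply Lemma 4 with $\Psi=T$ and with $\Psi=I$. By convexity and the triangle inequality, the two samples satisfy $\mathsf h^2\le C(c_0^2+n\nu\delta^4)$. For small $c_0$, the two-point testing bound proves the claim for $\theta$.

Let $\Sigma_0$ and $\Sigma_1$ be the two latent covariances. We have $T^{\pm1}\eta=\eta\pm\delta P\sin\eta+O(\delta^2)$. Gaussian integration by parts and Lemma 3 give, in Hilbert–Schmidt norm,

$$
(\Sigma_0-\Sigma_1)(s,t)=\delta\,\Gamma(s,t)\{b(s)+b(t)\}+O(\delta K^{-\beta-1}+\delta^2),
$$

where $b(t)=\exp\{-\Gamma(t,t)/2\}$.

By (C.2), $\Gamma\ge1$ and the variance of $b$ over the grid is bounded below. So the leading term is at distance at least $c\delta$ from the multiples of $\Gamma$. Also,

$$
\Sigma_0^\circ-\Sigma_1^\circ=(\Sigma_0-\Sigma_1-x\Sigma_1)/\operatorname{tr}\Sigma_0,
$$

with $x=O(\delta)$ and $\Sigma_1=\Gamma+O(\delta)$. Hence $\|\Sigma_0^\circ-\Sigma_1^\circ\|_{HS}\ge c\delta$ for $K\ge K_0$ and large $n$. This gives the term $r_n$.

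For the term $n^{-1/2}$, take $\theta=0$ and compare (5.1) with the curve in which $\zeta'$ is multiplied by $1+c_0n^{-1/2}$. The samples satisfy $\mathsf h^2\le Cc_0^2$. The covariance changes by a multiple of the kernel $st$ of order $n^{-1/2}$. By (C.2), this kernel is bounded away from the multiples of $\Gamma$. The same argument applies. ∎

## Appendix D. Proof of Theorem 4(a)

Put $\lambda=K^{-\alpha}$ and $\Omega=\int\omega$, so that $\Omega\ge c/K$ by Lemma 1. Let $\psi_j(u)=\sin\{jf_\theta(u)\}$ and $G_j=\psi_j(\eta)$. The functions $\psi_j$ have uniformly bounded first and second derivatives and are uniformly Lipschitz in $\theta$. For a unit vector $w\in\mathbb R^D$, a subscript $w$ denotes the corresponding linear combination over $j$.

Given $\eta$, the errors $e^\pm=Y^\pm(\theta)-\eta$ are independent of each other. Their coordinates are independent, centered and uniformly sub-Gaussian. With $e=Pe^+$, this and (A3) give

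$$
E(\langle e^\pm,v\rangle^2\mid\eta)\le C\|v\|^2/\nu,\qquad E\{e(t)^4\mid\eta\}\le CK^2/\nu^2 . \tag{D.1}
$$

*Step 1: the signal.* Let $U_j$ be the residual of $(I-P)G_j$ after linear regression on $\eta$ without intercept. Put $S=(E\langle U_j,U_k\rangle)_{j,k}$ and $s_w=w^TSw$.

Each $\psi_w$ is bounded and nonconstant, so it is not affine. By compactness in $(w,\theta,\Gamma(t,t))$, the quantity $N(t)$ of Lemma 2 for $H_t=\psi_w$ under $\gamma$ is bounded below. Condition (A4) and Lemma 2(a) give

$$
s_w\ge M^{-1}\min_BE_\gamma\|(I-P)G_w-B\eta\|^2\ge c\lambda\Omega\ge c\lambda/K . \tag{D.2}
$$

The assumption on $\nu$ then implies

$$
K^2/\nu^2\le CC_0^{-2}s_w . \tag{D.3}
$$

*Step 2: the population instrument.* Define

$$
F_j=(I-P)\psi_j(\eta+e),\qquad B_j=E(F_j\otimes\eta)\Sigma^\dagger,\qquad A_j=F_j-B_j(\eta+e).
$$

Then $A_j\perp V$ and $E(A_j\otimes\eta)=0$.

By Taylor's theorem and (D.1), $E(F_w\mid\eta)$ differs from $(I-P)G_w$ by at most $CK/\nu$ in norm. Its regression residual is $\bar A_w=E(A_w\mid\eta)$. For large $C_0$, (D.3) therefore gives

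$$
E\|\bar A_w-U_w\|^2\le s_w/4,\qquad E\|(I-P)G_w-B_w\eta\|^2\le Cs_w . \tag{D.4}
$$

Let $J_{jk}=E\langle A_j,G_k\rangle$, which equals $E\langle\bar A_j,U_k\rangle$. By (D.4) and Cauchy–Schwarz,

$$
\|S^{-1/2}JS^{-1/2}-I\|_{\rm op}\le1/2 . \tag{D.5}
$$

*Step 3: its variance.* If $[g]$ denotes multiplication by $g$, direct expansion gives

$$
\|(I-P)[g]P\|_{HS}^2=\tfrac12\iint\{g(s)-g(t)\}^2P(s,t)^2 .
$$

By (A5), it follows that

$$
E\|(I-P)[\psi_w'(\eta)]P\|_{HS}^2\le C\Omega . \tag{D.6}
$$

By (A4), inequality (D.6) and the second inequality in (D.4) also hold under $\gamma$, with larger constants.

Under $\gamma$, the regression operator of $(I-P)G_w$ on $\eta$ is $B^\gamma=(I-P)[E_\gamma\psi_w'(\eta)]P$. Thus $\|B^\gamma\|_{HS}^2\le C\Omega$ and $\lambda\|B_w-B^\gamma\|_{HS}^2\le Cs_w$. With (D.2), this yields $\|B_w\|_{HS}^2\le Cs_w/\lambda$.

Up to a remainder with second moment $O(K^2/\nu^2)$, the difference $A_w-\bar A_w$ equals $(I-P)\{\psi_w'(\eta)e\}-B_we$. Combining (D.1)–(D.4) and (D.6) gives

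$$
E\|A_w\|^2\le C\{1+(\nu\lambda)^{-1}\}s_w .
$$

By (D.1), the centered vector $z=(\mathbb E_g\langle A_j,e^-\rangle)_j$ therefore has covariance at most $C(n\nu)^{-1}\{1+(\nu\lambda)^{-1}\}S$. From (D.2) and (D.5),

$$
E|J^{-1}z|^2\le C\frac{K}{\lambda}E|S^{-1/2}z|^2\le Cr_n^2 . \tag{D.7}
$$

*Step 4: the pilot.* The operator $\hat\Sigma(\vartheta)$ is a quadratic polynomial in $\vartheta$. Its coefficients are averages of independent terms whose traces and Hilbert–Schmidt norms have bounded second moments. So, uniformly in $\vartheta$, it is within $O_p(n^{-1/2})$ of its mean, both in trace and in Hilbert–Schmidt norm. The criterion defining $\theta^{(1)}$ is therefore uniformly within $O_p\{(K/n)^{1/2}\}$ of

$$
\tau(\vartheta)=\min_{\dim W=K}E\operatorname{dist}^2\big(h_\vartheta\{f_\theta(\eta)\},W\big).
$$

We have $\tau(\theta)=0$. The map $h_\vartheta\circ f_\theta$ has derivative in $[1/3,3]$, and its $N(t)$ is at least $c|\vartheta-\theta|$. By (A4) and Lemma 2(b), $\tau(\vartheta)\ge c\lambda K^{-1}|\vartheta-\theta|^2$. Hence $|\theta^{(1)}-\theta|=O_p(K^Cn^{-1/4})$.

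*Step 5: the updates.* Suppose an update starts from $\vartheta$ with $|\vartheta-\theta|=O_p(K^Cu)$, where $u=n^{-1/4}$ or $u=n^{-1/2}$. The exponent $C$ may increase finitely many times below. We choose $\kappa$ so that $K^Cn^{-1/4}\to0$ for all these exponents.

The operator $\Sigma$ has range $V$ and satisfies $\Sigma\succeq c\lambda P$. Standard perturbation bounds for spectral projections and fixed-rank pseudo-inverses give

$$
\|\hat P-P\|_{HS}+\|\{\hat P\hat\Sigma(\vartheta)\hat P\}^\dagger-\Sigma^\dagger\|_{HS}=O_p(K^Cu).
$$

By Lipschitz continuity, the average in $\hat B_j$ is within $O_p(K^Cu)$ of $\mathbb E_1\{F_j\otimes Y^-(\theta)\}$. The latter is within $O_p(n^{-1/2})$ of $E(F_j\otimes\eta)$. Therefore, for all subjects simultaneously,

$$
\|\hat A_j-A_j\|\le O_p(K^Cu)\{1+\|Y^+(\theta)\|\}.
$$

The random factor depends only on the groups before group $g$, on which we now condition.

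Since $\hat P\hat A_j=0$ and $P\eta=\eta$,

$$
\begin{aligned}
\langle\hat A_j,Y^-(\theta)\rangle={}&\langle A_j,e^-\rangle+\langle\hat A_j-A_j,e^-\rangle\\
&+\langle A_j,(P-\hat P)\eta\rangle+\langle\hat A_j-A_j,(P-\hat P)\eta\rangle .
\end{aligned}
$$

The second term is centered by conditional independence. The third is centered because $E(A_j\otimes\eta)=0$. Their averages over group $g$ are $O_p(K^Cun^{-1/2})$, and the average of the fourth is $O_p(K^Cu^2)$.

The matrix of system (3.1) is $(\mathbb E_g\langle\hat A_j,G_k^-\rangle)_{j,k}=J+O_p(K^Cu)$, and $\|J^{-1}\|_{\rm op}\le CK/\lambda$. Projection onto $\Theta$ does not increase the error. So (D.7) gives

$$
|\theta^{(g)}-\theta|=O_p(r_n+K^Cu^2).
$$

As $r_n\le CK^Cn^{-1/2}$, the first update has error $O_p(K^Cn^{-1/2})$. The second has error $O_p(r_n+K^C/n)=O_p(r_n+n^{-3/4})$.

Finally, $\hat\Sigma(\hat\theta)-\Sigma$ is $O_p(n^{-1/2}+|\hat\theta-\theta|)$ both in trace and in Hilbert–Schmidt norm, and $\operatorname{tr}\Sigma\asymp1$. This proves the bound for $\hat\Sigma^\circ$. ∎
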